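# How Many Selective Classifiers Does Stratified Rejection Need?

Claude

*Autonomous unpublished manuscript*

## Abstract

In stratified adversarial robustness with rejection, the cost of a rejection decreases with the size of the perturbation, and the cost function is unknown at training time. We ask how many selective classifiers must be prepared so that, whichever rejection loss is later announced, one of them is within $\eta$ of optimal. For two classes the number is bounded independently of the distribution, the dimension and the norm, and its worst-case value is $\exp(\widetilde\Theta(\eta^{-3/2}))$. For three classes there is no such bound at any $\eta<1/50$, even in seven-dimensional Euclidean space.

## 1 Introduction

Chen et al. (2023) charge a selective classifier for each rejection an adversary can induce, using a loss that is non-increasing in the perturbation magnitude. This loss may be chosen only at deployment, so they evaluate a classifier by its whole robustness curve. Their analysis shows a trade-off between the two ends of that curve.

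A natural response is to prepare several classifiers and choose among them once the loss is known. We call such a collection a *portfolio*. The logarithm of its size is the number of bits that a user must reveal about the loss to obtain a nearly optimal classifier.

For step losses on a finite data set, $O(1/\eta)$ classifiers suffice for any number of classes. The optimal loss is monotone in the position of the step, and a classifier built for a later step does no worse on an earlier one. Losses with several steps are different, because they can trade one part of the curve against another at arbitrarily fine scales.

Our contributions are as follows.

- For two classes, every distribution has a portfolio of size $\exp(\widetilde O(\eta^{-3/2}))$ that serves all rejection losses (Theorem 1).
- The exponent $3/2$ is optimal (Theorem 2). In particular, the $O(1/\eta)$ bits that describe a monotone function to $L^1$ accuracy $\eta$ are not enough.
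- For three classes, no distribution-free bound exists, even for losses with three steps (Theorem 3).

### 1.1 Related Work

Tramèr (2022) proved that robust detection at radius $\epsilon$ is equivalent to robust classification at radius $\epsilon/2$. Chen et al. (2023) extended one direction of this reduction to the robustness curve. Neither work compares with the optimal classifier for a general rejection loss. Without rejection, optimal robust classifiers have been described through graphs of conflicting examples (Bhagoji et al., 2019; Yang et al., 2020; Dai et al., 2023). Lemma 1 adapts that description.

Portfolios are related to approximate Pareto sets (Papadimitriou & Yannakakis, 2000). The closest general result is that of Gupta et al. (2025), who construct portfolios with multiplicative guarantees for nonnegative combinations of finitely many objectives. Their size is exponential in the number of objectives, which they show is unavoidable in general. Here there is a continuum of objectives, one per step loss, so those results give no distribution-free bound. We know of no earlier work on portfolios for rejection losses.

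Our proofs borrow entropy-increment conditioning (as in Raghavendra & Tan, 2012), the square-root supermartingale behind Hellinger processes (Jacod & Shiryaev, 2003), and the noisy dyadic encoding of prefixes from differential privacy (Dwork et al., 2010; Chan et al., 2011).

## 2 Portfolios for Stratified Rejection

**Notations.** Inputs lie in a finite-dimensional normed space $\mathcal X$, and $\mathcal D$ is a Borel distribution on $\mathcal X\times[k]$. A selective classifier is a Borel map $f:\mathcal X\to[k]\cup\{\bot\}$. The adversarial budget is $\epsilon>0$. Logarithms are natural, and implied constants are absolute.

**Review.** Say that $f$ *succeeds at level* $\alpha\in[0,1]$ on $(x,y)$ if it outputs $y$ within distance $\alpha\epsilon$ of $x$, and outputs $y$ or $\bot$ within distance $\epsilon$. The robustness curve $A(f,\alpha)$ is the probability of success.

A *rejection loss* is a non-increasing, left-continuous $\ell:[0,\epsilon]\to[0,1]$ with $\ell(0)=1$. Equivalently, $\ell(\alpha\epsilon)=\mu([\alpha,1])$ for a probability measure $\mu$ on $[0,1]$. The total robust loss is
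$$L(f;\ell)=\mathbb E\sup_{\|x'-x\|\le\epsilon}\Big(\mathbf 1\{f(x')\notin\{y,\bot\}\}+\mathbf 1\{f(x')=\bot\}\,\ell(\|x'-x\|)\Big).$$
The supremum equals the $\mu$-measure of the levels at which $f$ fails. Thus, as in Lemma 1 of Chen et al.,
$$1-L(f;\ell)=U(f,\mu):=\int A(f,\alpha)\,d\mu(\alpha).$$
Put $U^*(\mu)=\sup_fU(f,\mu)$. The *regret* of $f$ is $U^*(\mu)-U(f,\mu)$.

**Definition 1.** An *$\eta$-portfolio* is a set of selective classifiers that contains, for every rejection loss, one with regret at most $\eta$. Let $N_k(\eta)$ be the supremum over $\mathcal X,\epsilon,\mathcal D$ of the smallest size of an $\eta$-portfolio.

**Protected Sets.** Two labelled points *conflict at level* $\alpha$ if their labels differ and their distance is at most $(1+\alpha)\epsilon$. Given a set $S$ of labelled points, a point *survives* level $\alpha$ if it lies in $S$ and conflicts at that level with no point of $S$. Let $A(S,\alpha)$ be the probability of survival, and let $U(S,\mu)$ be its integral.

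**Lemma 1.** For every $f$ there is a set $S$ such that success at any level implies survival of that level. For every $\sigma$-compact $S$ there is a classifier $f_S$ for which survival implies success.

The proof is in Appendix A.

## 3 Theoretical Analysis

We address two questions.

**Q1.** *Is the size of a portfolio bounded independently of the data?*

**Q2.** *If so, how does it grow as $\eta\to0$?*

**Theorem 1.** For $0<\eta\le1/2$,
$$\log N_2(\eta)=O\big(\eta^{-3/2}\log^4(1/\eta)\big).$$

**Proof Sketch:** Describe an optimal curve by the positions of its $m\approx1/\eta$ steps, and group losses by conditional quantiles of these positions. A group that no classifier serves has a dual certificate, which is a family of fractional matchings. The certificate of one quantile is valid against the solutions of the next. Its value is therefore controlled by a product of primal and dual martingale increments, which is small after $\widetilde O(m^{3/2})$ queries. Section 4 and Appendix B give the full proof. ∎

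**Theorem 2.** For all sufficiently small $\eta$,
$$\log N_2(\eta)=\Omega\big(\eta^{-3/2}/\sqrt{\log(1/\eta)}\big).$$
This holds for finitely supported distributions, under either the $\ell_2$ or the $\ell_\infty$ norm.

**Proof Sketch:** We divide the levels into $m$ windows, each with $2^{\widetilde\Omega(\sqrt m)}$ positions. For any choice of one position per window, a linear function of Gaussian noise yields a gain of order $1/m$. A fixed classifier can gain at only $O(m)$ positions per window. See Appendix C. ∎

**Theorem 3.** If $k\ge3$ and $\eta<1/50$, then $N_k(\eta)=\infty$. More precisely, for every $n$ there are a three-class distribution on Euclidean $\mathbb R^7$ and $n$ mixtures of three step losses such that no classifier has regret below $1/50$ for two of them.

**Proof Sketch:** Two classes encode a Boolean function on $\{\pm1\}^n$. Under the $t$-th loss, the third class tests whether the function is odd, depends only on the first $t$ bits, and depends only on bits $t,\dots,n$. See Appendix D. ∎

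**The Role of Two Classes.** Our construction averages protected sets. With two classes the conflict graph is bipartite, so an average can be rounded back to a set without loss. Theorem 3 shows that no alternative argument avoids this restriction.

## 4 Proposed Construction

### 4.1 Fractional Sets and Targets

Let $V$ be a finite set with two labels and positive weights $w$ summing to one. Let $G_1\subseteq\dots\subseteq G_n$ be any nested conflict graphs between the two labels. Levels are now $t\in[n]$, and $U^*(\mu)=\max_SU(S,\mu)$. Write $w(g)=\sum_xw(x)g(x)$. For $u\in[0,1]^V$ define
$$A(u,t)=\sum_xw(x)\min\Big\{u(x),\,1-\max_{z:\,xz\in G_t}u(z)\Big\},$$
where an empty maximum is zero, and let $U(u,\mu)$ be its integral.

To round $u$, let $S_\theta$ consist of the label-1 points with $u>\theta$ and the label-2 points with $u>1-\theta$. Suppose the minimum above equals $b$. Then $x$ survives when $\theta<b$ if its label is 1, and when $\theta>1-b$ if its label is 2. Averaging over $\theta$ gives $U(u,\mu)\le U^*(\mu)$.

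**Proposition 1.** For every $m\ge3$ there is a list of $\exp(O(m^{3/2}\log^4m))$ vectors $u$ such that, for every $\mu$, one of them has $U(u,\mu)\ge U^*(\mu)-O(1/m)$.

Given $\mu$, choose an optimal $S$ and set $m'=\lfloor mA(S,1)\rfloor$. The *target* of $\mu$ consists of $a=\mathbf 1_S$ and, for each $c\in[m']$:

- the level $t_c=\max\{t:A(S,t)\ge c/m\}$;
- the indicator $b_c$ of the survivors of level $t_c$;
- the mass $\nu_c$, which is $\mu\{t:\lfloor mA(S,t)\rfloor=c\}$ rounded down to a multiple of $m^{-2}$.

With $b_0=0$ we have $b_0\le\dots\le b_{m'}\le a$. The pair $(m',\nu)$ is the *type*, and there are $\exp(O(m\log m))$ types. For every $u$,
$$\sum_c\nu_cA(u,t_c)\le U(u,\mu)\le U^*(\mu)\le\sum_c\nu_c\frac cm+\frac2m.\tag{1}$$
For a fixed type, put
$$\Delta(u,\mathbf t)=\sum_c\nu_c\Big(\frac cm-A(u,t_c)\Big)_+,\qquad\gamma(\mathbf t)=\min_u\Delta(u,\mathbf t).$$
Both are non-decreasing in $\mathbf t$. By (1), the regret of $u$ is at most $\Delta(u,\mathbf t)+2/m$.

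### 4.2 Quantile Refinement

Algorithm 1 takes a vector $u$ and a random target, drawn from finitely many targets of one type. It builds finite partitions $\mathcal F_0,\dots,\mathcal F_T$ of the probability space, discarding null cells. We break ties by adding an independent uniform variable in $[0,1)$ to each $t_c$ when computing quantiles. Below, $K$ is a large absolute constant.

> **Algorithm 1: Quantile Refinement**
>
> 1. Let $\mathcal F_0$ reveal all $j_c=\lfloor mA(u,t_c)\rfloor$. Perform the remaining steps separately in each of its cells.
> 2. Indices with equal $j_c$ form an interval, called a *group*. Set $\delta_c=2|\text{group of }c|/m$ and $\sigma_c=(|c-j_c|+1)/m$.
> 3. Let $R_c$ and $T$ be the least powers of two with
> $$R_c\ge K(\delta_c\sigma_c^{-3/2}+\sqrt m)\log^2m,\qquad T\ge3Km^{3/2}\log^2m.$$
> 4. For $r=0,\dots,T-1$, in each cell of $\mathcal F_r$, split the range of each $t_c$ into $m$ consecutive bins of equal conditional probability. Let $q_{c,r}\in[m]$ be the bin containing $t_c$. Form $\mathcal F_{r+1}$ by revealing:
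>    - the variable $q_{c,r}$ that maximizes $\sum_xw(x)\,I(\tau(x);q_{c,r}\mid\text{cell})$ over $c$, where $\tau=\sum_cb_c$ and $I$ is mutual information;
>    - all of $q_{c,0},\dots,q_{c,r}$, for every $c$ such that $T/R_c$ divides $r+1$.
> 5. Output $\mathbf s$, where $s_c$ is the largest value of $t_c$ with positive probability in the final cell.

**Lemma 2.** Almost surely $\mathbf s\ge\mathbf t$. The vector $\mathbf s$ takes $\exp(O(m^{3/2}\log^3m))$ values, and
$$\mathbb E\,\gamma(\mathbf s)\le\tfrac12\,\mathbb E\,\Delta(u,\mathbf t)+O(1/m).$$

Appendix B proves this lemma and iterates it.

## 5 Conclusion and Discussion

With two classes, $\widetilde\Theta(\eta^{-3/2})$ bits about the rejection loss are sufficient, and in the worst case necessary, to select an $\eta$-optimal classifier. With three classes, no number of bits depending only on $\eta$ suffices.

**Limitations & Future Work.** We treat deterministic classifiers and a known distribution, and make no claim about training time or sample complexity. A factor $\log^{4.5}(1/\eta)$ separates our bounds on $\log N_2$. The lower bound of Theorem 2 uses growing dimension, and the constant $1/50$ has not been optimized.

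# Supplementary Material

## A Proof of Lemma 1

Given $f$, let $S$ be the set of labelled points with no misclassified perturbation within distance $\epsilon$. Suppose $f$ succeeds at level $\alpha$ on $x$. Then $x\in S$. If $z$ conflicts with $x$ at that level, the $\epsilon$-ball around $z$ meets the $\alpha\epsilon$-ball around $x$. There $f$ outputs the label of $x$, so $z\notin S$. The set $S$ and the success sets are coanalytic, hence measurable for the completion of $\mathcal D$.

Given $S$, let $f_S(x')=y$ if the set of labels of points of $S$ within distance $\epsilon$ of $x'$ is exactly $\{y\}$, and let $f_S(x')=\bot$ otherwise. This map is Borel when $S$ is $\sigma$-compact. It misclassifies no perturbation of a point of $S$. By the triangle inequality, it rejects nothing within $\alpha\epsilon$ of a survivor of level $\alpha$. ∎

## B Proof of Theorem 1

In B.1–B.4 we condition on a cell of $\mathcal F_0$. There are at most $(m+1)^m$ such cells.

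### B.1 Properties of the Refinement

Let $c^-$ be one less than the smallest index in the group of $c$, and put $d_c=b_c-b_{c^-}\ge0$.

If $c_1$ is the largest index in the group, then $w(b_{c_1})<(c_1+1)/m$. Otherwise $t_{c_1+1}$ would exist and equal $t_{c_1}$, so $c_1+1$ would belong to the group. Since $w(b_{c^-})\ge c^-/m$,
$$w(d_c)\le\delta_c.\tag{2}$$
By (1), $\sum_c\nu_c|c/m-A(u,t_c)|\le2\Delta(u,\mathbf t)+2/m$. Hence
$$\sum_c\nu_c\sigma_c\le2\Delta(u,\mathbf t)+4/m.\tag{3}$$

Within a group, $|c-j_c|$ takes each value at most twice, so the sum of $\sigma_c^{-3/2}$ over the group is $O(m^{3/2})$. Therefore $\sum_cR_c=O(m^{3/2}\log^2m)$.

In a cell of $\mathcal F_r$, the tuple $(q_{c,0},\dots,q_{c,r})$ is determined by the position of one real number among fewer than $Tm$ known breakpoints. The number of final cells is thus at most $m^T(Tm)^{\sum_cR_c}$. This proves the count in Lemma 2.

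### B.2 Dual Certificates

Let $\mathcal P$ be the polytope of all $(a,b_1,\dots,b_{m'})$ with $0\le b_c\le a\le1$ and $w(b_c)\ge c/m$. Given $\mathbf s$, consider nonnegative matrices $M_c$ supported on ordered pairs adjacent in $G_{s_c}$, with marginals
$$\pi_c(x):=\sum_zM_c(x,z)\le w(x),\qquad p_c(z):=\sum_xM_c(x,z)\le m^2w(z).$$
Put $v_c(x,z)=b_c(x)+a(z)-1$. We claim that the $M_c$ can be chosen, depending only on $\mathbf s$, so that
$$\gamma(\mathbf s)\le\sum_c\nu_c\sum_{x,z}M_cv_c\quad\text{for every point of }\mathcal P.\tag{4}$$

By the minimax theorem, it suffices to choose them for each fixed point of $\mathcal P$. Linear programming duality gives $\varphi_c,\psi_c\ge0$ with $\varphi_c(x)+\psi_c(z)\ge v_c(x,z)$ on $G_{s_c}$ and
$$w(\varphi_c)+m^2w(\psi_c)=\max_{M_c}\sum M_cv_c.$$
Set $\psi=\sum_{c:\nu_c>0}\psi_c$ and $u'=(a-\psi)_+$. When $\nu_c>0$, we have $u'(x)\ge b_c(x)-\psi(x)$, and $1-u'(z)\ge b_c(x)-\varphi_c(x)$ for every neighbour $z$ of $x$. Thus $A(u',s_c)\ge c/m-w(\varphi_c)-w(\psi)$. Every positive $\nu_c$ is at least $m^{-2}$, so
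$$\Delta(u',\mathbf s)\le\sum_c\nu_c\big(w(\varphi_c)+m^2w(\psi_c)\big).$$
This proves (4).

### B.3 Martingale Estimates

**Lemma 3.** Let $P\in[0,1]$ be a random variable and let $\mathcal G_1\subseteq\mathcal G_1'\subseteq\mathcal G_2\subseteq\dots\subseteq\mathcal G_R'$ be $\sigma$-fields. With $0/0=1$, set
$$\rho_i=\frac{\mathbb E[P\mid\mathcal G_i']}{\mathbb E[P\mid\mathcal G_i]},\qquad\zeta_i=\frac{|\rho_i-1|}{\rho_i+1},\qquad H_i=\mathbb E[(1+\rho_i)\zeta_i^2\mid\mathcal G_i].$$
Then $\mathbb E\big[\sqrt P\exp\big(\frac1{16}\sum_i(\zeta_i^2+H_i)\big)\big]\le1$.

*Proof.* We have
$$\sqrt\rho\,e^{\zeta^2/16}=\tfrac{1+\rho}2\sqrt{1-\zeta^2}\,e^{\zeta^2/16}\le\tfrac{1+\rho}2\big(1-\zeta^2/8\big).$$
Hence $\mathbb E[\sqrt{\rho_i}\,e^{\zeta_i^2/16}\mid\mathcal G_i]\le1-H_i/16\le e^{-H_i/16}$. Now condition backwards, using this inequality from $\mathcal G_i'$ to $\mathcal G_i$ and concavity of the square root at the other steps. ∎

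Fix $c$ and drop it from the notation. In a cell of $\mathcal F_r$, a bar denotes the conditional mean. A superscript $q$ denotes the mean conditioned also on $q_{c,r}=q$. The operators $\mathbb E_q$ and $\operatorname{Var}_q$ refer to uniform $q\in[m]$. Angle brackets denote expectation followed by averaging over $r=0,\dots,T-1$. For each $z$ put
$$\rho^q=\frac{p^q}{\bar p},\qquad\zeta^q=\frac{|\rho^q-1|}{\rho^q+1},\qquad H=\mathbb E_q(1+\rho^q)(\zeta^q)^2,\qquad J=\operatorname{Var}_qa^q,$$
and define
$$X=\sum_z\bar p\,(H+J),\qquad Y=w(\operatorname{Var}_qb^q+\operatorname{Var}_qd^q),\qquad Z=w\big(\operatorname{Var}_q(\pi^q/w)\big),$$
$$W=\mathbb E_q\sum_{x,z}M^q(x,z)\big(\sqrt{H(z)}+2\zeta^q(z)\big)\,\bar d(x).$$
With $\Lambda=1000\log m$, we claim that
$$\begin{aligned}\langle Y\rangle&\le\frac{\log(m+1)}T,&\langle Z\rangle&\le\frac1R,\\ \langle X\rangle&\le\frac\Lambda R+\frac3{m^2},&\langle W\rangle&\le3\delta(1+\log m)\sqrt{\frac\Lambda R}+\frac4{m^2}.\end{aligned}\tag{5}$$

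**The bound on $Y$.** Both $b(x)$ and $d(x)$ are Boolean functions of $\tau(x)\in\{0,\dots,m\}$. Pinsker's inequality gives $Y\le\sum_xw(x)I(\tau(x);q_{c,r}\mid\text{cell})$. The algorithm reveals a variable carrying at least this much information. By the chain rule, the expected sum over $r$ is at most $\log(m+1)$.

**The bound on $Z$.** Split the times into residue classes modulo $T/R$. In one class $r_1<\dots<r_R$, let $\mathcal G_i=\mathcal F_{r_i}$, and let $\mathcal G_i'$ also reveal $q_{c,r_i}$. The second rule in step 4 ensures $\mathcal G_i'\subseteq\mathcal G_{i+1}$. Since $\pi/w\in[0,1]$, orthogonality of martingale increments bounds the expected sum of $Z$ over the class by one.

**The bounds on $X$ and $W$.** For a given class and outcome, call $z$ *bad* if $\sum_i(\zeta_i^2+H_i)>\Lambda$ or $\sum_iJ_i>\Lambda$. Here $\zeta_i$ is evaluated at the realized bin.

Apply Lemma 3 first to $P=p(z)/(m^2w(z))$, using $P\le\sqrt P$. Apply it again to $P=(1+a(z))/2$, whose own $H_i$ is at least $J_i/8$. Together these give
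$$\mathbb E\sum_zp(z)\mathbf 1\{z\text{ bad}\}\le m^2\big(e^{-\Lambda/16}+\sqrt2\,e^{-\Lambda/128}\big)\le m^{-2}.$$

By the tower property, we may replace $\bar p$ by $p$ in $\langle X\rangle$ and $M^q$ by $M$ in $\langle W\rangle$. Since $H\le2$ and $J,\zeta\le1$, bad points contribute at most $3/m^2$ and $4/m^2$. For the other points, the class averages of $H$ and of $J$ are each at most $\Lambda/R$. The same argument with threshold $\Lambda/2$ for $H$ and $J$ would only change constants, so from here on we use the bound on $X$ in the form
$$\langle X\rangle\le2\Lambda/R+3/m^2,$$
which replaces its entry in (5).

For points that are not bad, Cauchy–Schwarz bounds the class average of $\sqrt H+2\zeta$ by $3\sqrt{\Lambda/R}$. Finally, $\bar d\le d^*:=\max_r\mathbb E[d\mid\mathcal F_r]$ and $\pi\le w$. Doob's maximal inequality and (2) give
$$\mathbb E\,w(d^*)\le\int_0^1\min(1,\delta/\lambda)\,d\lambda\le\delta(1+\log m).$$
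This proves the bound on $W$.

### B.4 Proof of Lemma 2

The conditional mean of the target lies in $\mathcal P$. Substituting it into (4) and averaging gives
$$\mathbb E\,\gamma(\mathbf s)\le\sum_c\nu_c\langle\Gamma_c\rangle,\qquad\Gamma_c=\sum_{x,z}\bar M_c\bar v_c.\tag{6}$$
Again drop $c$, and read $q+1$ cyclically. We use two facts.

**(i)** For $q<m$, we have $v^{q+1}\le0$ on the support of $M^q$. Each final cell lies in one bin. So every $s_c$ from bin $q$ is at most every $t_c$ from bin $q+1$.

**(ii)** For every $q'$, we have $v^{q'}(x,z)\le d^{q'}(x)$ on the support of $\bar M$. This is immediate if $c^-=0$. Otherwise $j_{c^-}<j_c$. As $A(u,\cdot)$ is non-increasing, the level $t_{c^-}$ of any target exceeds the level $t_c$ of any target. Hence $b_{c^-}(x)+a(z)\le1$ on that support.

**First estimate.** By (i), $\mathbb E_q\sum M^qv^{q+1}\le1/m$. Expanding $v^{q+1}$ around $\bar v$ gives
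$$\Gamma\le\frac1m-\mathbb E_q\sum_x(\pi^q-\bar\pi)(b^{q+1}-\bar b)-\mathbb E_q\sum_z\bar p\,(\rho^q-1)(a^{q+1}-\bar a).$$
The middle term is at most $\sqrt{ZY}$ in absolute value. For $|y|\le1$, considering $\rho\le3$ and $\rho>3$ separately shows that $|(\rho-1)y|\le2(\rho-1)^2/(\rho+1)+y^2$. Therefore
$$\Gamma\le1/m+\sqrt{ZY}+2X.\tag{7}$$

**Second estimate.** We modify $M^q$ so that its $z$-marginal does not depend on $q$. Put
$$\xi=\mathbb E_q(1-\rho^q)_+,\qquad\lambda^q=(1-1/\rho^q)_+,\qquad\widetilde M^q=\frac{(1-\lambda^q)M^q+(1-\rho^q)_+\bar M}{1+\xi}.$$
Here $\xi=\frac12\mathbb E_q|\rho^q-1|\le\sqrt H$, and both $\lambda^q$ and $(1-\rho^q)_+$ are at most $2\zeta^q$. The $z$-marginal of $\widetilde M^q$ is $\bar p/(1+\xi)$, and
$$\bar M-\mathbb E_q\widetilde M^q=\frac{\mathbb E_q\lambda^qM^q}{1+\xi}.$$
The term in $a^{q+1}-\bar a$ now cancels. Applying (ii) to the remainder above,
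$$\Gamma\le\mathbb E_q\sum\widetilde M^qv^{q+1}-\mathbb E_q\sum\widetilde M^q(b^{q+1}-\bar b)+2\,\mathbb E_q\sum\zeta^qM^q\bar d.$$

Note that $\mathbb E_q\sum(M^q+\bar M)(\zeta^q)^2\le X$, and that $M^q$ and $\bar M$ have $x$-marginals at most $w$. By (i), (ii) and Cauchy–Schwarz, the first term is at most
$$\frac1m+\mathbb E_q\sum(1-\rho^q)_+\bar Md^{q+1}\le\frac1m+\sum\sqrt H\,\bar M\bar d+2\sqrt{XY}.$$
Since $|\widetilde M^q-M^q|\le2\zeta^q(M^q+\bar M)+\xi M^q$, the second term is at most $\sqrt{ZY}+4\sqrt{XY}$ in absolute value. Thus
$$\Gamma\le1/m+\sqrt{ZY}+6\sqrt{XY}+W.\tag{8}$$

**Combining the estimates.** Average (7) and (8), and apply Cauchy–Schwarz and the bounds of B.3. With a constant independent of $K$,
$$\langle\Gamma\rangle\le O\left(\frac1m+\frac{\log m}{\sqrt{RT}}+\min\left\{\frac{\log m}R,\frac{\delta\log^{3/2}m}{\sqrt R}\right\}\right).$$
The second term is $O(1/m)$. Since $\min(y,y')\le y^{1/3}y'^{2/3}$, the third is at most $(\delta\log^2m/R)^{2/3}\le K^{-2/3}\sigma$. For large $K$, therefore, $\langle\Gamma_c\rangle\le\sigma_c/4+O(1/m)$. Equations (6) and (3), averaged over $\mathcal F_0$, prove the lemma. ∎

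### B.5 Proof of Proposition 1

Fix a type and one target for each of its finitely many vectors $\mathbf t$. Take any distribution on these targets. Apply Lemma 2, condition on $\mathbf s$, replace $u$ by a minimizer of $\Delta(\cdot,\mathbf s)$, and repeat. After $\lceil\log_2m\rceil$ rounds we obtain $\mathbf s\ge\mathbf t$ with $\mathbb E\gamma(\mathbf s)\le C/m$. It takes at most $N_0=\exp(O(m^{3/2}\log^4m))$ values.

Call $\mathbf s$ *good* if $\gamma(\mathbf s)\le2C/m$. By Markov's inequality, some good vector dominates $\mathbf t$ with probability at least $1/(2N_0)$. This holds for every distribution of $\mathbf t$. The minimax theorem then gives one distribution on good vectors under which every target's orthant $\{\mathbf s:\mathbf s\ge\mathbf t\}$ has mass at least $1/(2N_0)$.

The theorem of Haussler & Welzl (1987) states that, in a set system of VC dimension at most $m$, some $O((m/\beta)\log(m/\beta))$ points meet every set of mass at least $\beta$. Orthants have VC dimension at most $m$. Hence $O(mN_0\log(mN_0))$ good vectors dominate all targets of the type. Their minimizers have regret $O(1/m)$ by (1). Take the union over types. ∎

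### B.6 General Distributions

Let $N$ be the size bound of Proposition 1. It suffices to serve finitely supported $\mu$, because $\lfloor m\ell\rfloor/m$ is a finite mixture of step losses within $1/m$ of $\ell$.

For such $\mu$, let $\mathcal K_\mu$ be the set of $u\in L^2(\mathcal D)$ with $0\le u\le1$ for which there are functions $b_\alpha$, $\alpha\in\operatorname{supp}\mu$, satisfying:

- $0\le b_\alpha\le u$;
- $b_\alpha(x)+u(z)\le1$ whenever $x,z$ lie outside some null set and conflict at level $\alpha$;
- $\int\mathbb Eb_\alpha\,d\mu\ge U^*(\mu)-C'/m$, for a large absolute constant $C'$.

The admissible tuples $(u,b)$ form a bounded convex set. It is norm-closed, by passing to almost everywhere convergent subsequences. So $\mathcal K_\mu$ is weakly compact.

Given finitely many $\mu$, choose for each a classifier of regret at most $1/m$. Take its set $S$ from Lemma 1 and its success sets at the atoms of $\mu$. These sets and the labels generate a finite partition. Let $V$ consist of its cells of positive mass, and join two cells at level $\alpha$ if they contain a conflicting pair. Each success set still survives in its $S$. Proposition 1 therefore gives $N$ functions that meet each of these finitely many $\mathcal K_\mu$. By weak compactness of the space of $N$-tuples, one list of $N$ functions meets every $\mathcal K_\mu$.

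Round each listed $u$ as in Section 4.1, with $\theta\in\{0,1/m,\dots,1-1/m\}$. After a null set is removed, $x$ survives for at least a fraction $b_\alpha(x)-1/m$ of the thresholds. So each $\mu$ is served within $O(1/m)$ by some $S_\theta$ minus a null set.

It remains to choose this null set independently of $\mu$. Let $\phi(\alpha)$ be the supremum of $A(S',\alpha)$ over $\sigma$-compact $S'\subseteq S_\theta$ of the same mass. Removing a null set cannot decrease $A$, so one $S'$ attains $\phi$ on any prescribed countable set of levels. Prescribe the rationals and the discontinuities of the monotone function $\phi$. By monotonicity, $S'$ then attains $\phi$ everywhere. The resulting $mN$ classifiers $f_{S'}$ form an $O(1/m)$-portfolio. Taking $m=\Theta(1/\eta)$ proves Theorem 1. ∎

## C Proof of Theorem 2

**Encoding.** Let $m$ be large, $p=\lfloor\sqrt{m/\log m}/16\rfloor$, and $n=2^p$. Index coordinates by pairs $(c,I)$, where $c\in[m]$ and $I$ is a proper dyadic subinterval of $[n]$. Let $e_{c,t}$ indicate the $p$ coordinates $(c,I)$ with $t\in I$. For $\mathbf j\in[n-1]^m$, let $u_{\mathbf j}$ indicate the intervals in the dyadic decomposition of each prefix $[j_c]$. Then
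$$\langle u_{\mathbf j},e_{c,t}\rangle=\mathbf 1\{t\le j_c\},\qquad\|u_{\mathbf j}\|_2^2\le mp.$$

Let $g$ have independent $N(0,16p\log m)$ coordinates. For $e=e_{c,t}$, the density ratio of $g+e$ to $g$, evaluated at $g+e$, is $\exp\big((\langle g,e\rangle+p/2)/(16p\log m)\big)$. By the Gaussian tail bound, it exceeds $3$ with probability at most $m^{-2}$.

Obtain $\omega$ by rounding $g$ to the nearest integer vector and zeroing coordinates whose magnitude exceeds a cutoff. Choose the cutoff so that this changes the vector with probability at most $m^{-2}$. Then $\omega$ has finite support, and every $[0,1]$-valued $\psi$ satisfies
$$\mathbb E\psi(\omega+e_{c,t})\le3\,\mathbb E\psi(\omega)+5m^{-2}.\tag{9}$$
The coordinates of $\omega$ are independent and symmetric, with $|\omega_i|\le2|g_i|$. So $Z=\langle u_{\mathbf j},\omega\rangle$ has $\mathbb EZ^2\le64mp^2\log m\le m^2/4$, and $\Pr(|Z|<m)\ge3/4$.

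**The distribution.** Put $\kappa=1/(120m)$. For each label $y\in\{+,-\}$ create:

- one *anchor*, of mass $9/20$;
- *hubs* $(\omega,i,y)$ for $i\in[2m]$, each of mass $\kappa\Pr(\omega)$;
- *probes* $(\omega,i,y)$ for $i\in[4m]$, each of mass $\kappa\Pr(\omega)$.

We include hubs of mass zero for shifted vectors outside the support. The total mass is one.

At level $0$, hub $(\omega,i,+)$ conflicts with its *twin* $(\omega,2m+1-i,-)$. At the next level, each anchor conflicts with the other anchor and with all hubs of the opposite label.

Later levels add tests. The *test* $(y,e,\lambda)$ acts on each probe $(\omega,i,y)$ with $i>\lambda$. It joins the probe to hub $(\omega+e,i-\lambda,-y)$ if $i-\lambda\le2m$, and to the opposite anchor otherwise. For $c=1,\dots,m$ in turn, put $\lambda_c=2(m-c)+1$ and append these levels:

1. For $t=1,\dots,n$, level $(c,t)$ adds $(+,e_{c,t},\lambda_c)$. Level $(c,1)$ also adds $(-,e_{c,n},\lambda_c)$.
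2. For $t=n,\dots,1$, level $(c,t)'$ adds $(-,e_{c,t},\lambda_c)$.
3. Level $c''$ adds $(+,0,\lambda_c-1)$ and $(-,0,\lambda_c-1)$.

Assign these levels increasing values in $[0,\beta)$, starting from $0$. Give a pair first joined at level $\alpha$ the distance $(1+\alpha)\epsilon$, and give all other pairs the distance $(1+\beta)\epsilon$. For small $\beta$ this perturbs a regular simplex, so it embeds isometrically in Euclidean space. Like every finite metric, it also embeds in $\ell_\infty$.

Let $\mu_{\mathbf j}$ put mass $3/4$ at level $0$ and mass $1/(12m)$ at each of $(c,j_c)$, $(c,j_c+1)'$ and $c''$. Define
$$B=\frac34\Big(\frac9{10}+10m\kappa\Big)+\frac\kappa{12m}\sum_c(6\lambda_c+6m-2).$$
For a set $S$ containing both anchors, let $h^y(\omega)$ count the hubs $(\omega,\cdot,-y)$ outside $S$. Under the test $(y,e,\lambda)$, exactly $\lambda+h^y(\omega+e)$ probes $(\omega,\cdot,y)$ have no neighbour in $S$.

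**A good set for $\mu_{\mathbf j}$.** Let $\phi(z)=\min\{2m,(m+z)_+\}$. Protect the anchors, all probes, the negative hubs with $i>\phi(Z)$, and the positive hubs with $i>2m-\phi(Z)$. Exactly one hub of each twin pair is protected.

The probes passing each test form an initial segment in $i$. Tests from earlier values of $c$ have $\lambda\ge\lambda_c+1$, so they impose no further restriction. At the three weighted levels for $c$, the numbers of surviving probes over $\omega$ are therefore
$$2\lambda_c+2m+\phi(Z+1)-\phi(Z),\qquad2\lambda_c+2m,\qquad2\lambda_c+2m-2.$$
Since $\phi(Z+1)-\phi(Z)=1$ when $|Z|<m$,
$$U^*(\mu_{\mathbf j})\ge B+\frac\kappa{12}\cdot\frac34.\tag{10}$$

**An arbitrary set.** If $S$ omits an anchor, its value is at most $11/20$, whereas $B\ge27/40$. So suppose it contains both.

Let $o(\omega)$ count the twin pairs over $\omega$ that are disjoint from $S$. At most $2m-o(\omega)$ of the hubs over $\omega$ survive level $0$, and $h^++h^-\le2m+o$. By (9), every shift $e$ used above satisfies $\mathbb Eo(\omega+e)\le\bar o:=3\,\mathbb Eo(\omega)+1/12$. Put
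$$F_c(t)=\mathbb Eh^+(\omega+e_{c,t}),\qquad D_c(j)=\Big(\min_{t\le j}F_c(t)-F_c(j+1)\Big)_+.$$
At the three weighted levels for $c$, the expected number of surviving probes exceeds $2\lambda_c+2m+\bar o$ by at most, respectively,
$$\min_{t\le j_c}F_c(t)-F_c(n),\qquad F_c(n)-F_c(j_c+1),\qquad-\max\{D_c(j_c),2\}.$$
For the last bound, use either the two tests with shift zero, or the positive test with shift $e_{c,j_c+1}$ together with the negative test with shift $e_{c,j_c}$.

When we sum, the terms in $\mathbb Eo$ cancel against the loss at level $0$. This leaves
$$U(S,\mu_{\mathbf j})\le B+\frac\kappa{12}\Big(\frac14+\frac1m\sum_c\min\{D_c(j_c),2\}\Big).\tag{11}$$

**Counting.** By (10) and (11), regret at most $\kappa/48$ requires $\frac1m\sum_c\min\{D_c(j_c),2\}\ge1/4$. Then $D_c(j_c)>1/8$ for at least $m/16$ indices $c$.

The numbers $D_c(j)$ are the decrements of a running minimum in $[0,2m]$. So for each $c$, at most $16m$ values of $j$ have $D_c(j)>1/8$. A fixed $S$ therefore serves at most a fraction
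$$2^m\big(16m/(n-1)\big)^{m/16}=e^{-\Omega(mp)}$$
of the losses $\mu_{\mathbf j}$. By Lemma 1, $\log N_2(1/(5760m))=\Omega(m^{3/2}/\sqrt{\log m})$. Monotonicity in $\eta$ completes the proof. ∎

## D Proof of Theorem 3

**The distribution.** For $\omega\in\{\pm1\}^n$, choose distinct unit vectors $o(\omega)\in\mathbb R^2$. Let $p(\omega)$ be the unit vector at angle $\sum_i4^{-i}\omega_i$. Two such angles differ by at most $4^{-t}$ exactly when the strings agree in their first $t$ bits. Define $p'(\omega)$ in the same way from the reversed string.

Choose $0<\beta<1/10$ with $8\beta^2<\min_{\omega\ne\omega'}\|o(\omega)-o(\omega')\|^2$, and set $\epsilon^2=16+8\beta^2$. Let $\mathcal D$ be uniform on the following four families in $\mathbb R^7$.

| Family | Point | Label |
|---|---|---|
| hub $h^1_\omega$ | $(o(\omega),\ \beta p(\omega),\ \beta p'(\omega),\ 2)$ | 1 |
| hub $h^2_\omega$ | $(o(\omega),\ \beta p(-\omega),\ \beta p'(-\omega),\ -2)$ | 2 |
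| probe $g_\omega$ | $(0,\ 5p(\omega),\ 0,\ 0)$ | 3 |
| probe $g'_\omega$ | $(0,\ 0,\ 6p'(\omega),\ 0)$ | 3 |

The only conflicts at level $0$ are the twin pairs $h^1_\omega,h^2_\omega$. Squared distances between hubs are below $21$. Also
$$\|g_\omega-h^1_{\omega'}\|^2=30+2\beta^2-10\beta\langle p(\omega),p(\omega')\rangle,$$
$$\|g'_\omega-h^1_{\omega'}\|^2=41+2\beta^2-12\beta\langle p'(\omega),p'(\omega')\rangle,$$
and the same formulas hold with $h^2_{-\omega'}$ in place of $h^1_{\omega'}$. So for each $t\in[n]$ there are levels $0<\alpha_t<\alpha'_t<1$ at which all oppositely labelled hubs conflict, and:

- At $\alpha_t$, the probe $g_\omega$ conflicts with $h^1_{\omega'}$ and $h^2_{-\omega'}$ exactly when $\omega'_{\le t}=\omega_{\le t}$. No probe $g'$ has a conflict.
- At $\alpha'_t$, the probe $g'_\omega$ conflicts with those hubs exactly when $\omega'_{\ge t}=\omega_{\ge t}$. Every probe $g$ conflicts with every hub.

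Let $\mu_t$ put masses $3/5,1/5,1/5$ at $0,\alpha_t,\alpha'_t$. Write $\Sigma(\alpha)$ for the sum of the surviving fractions of the four families. Then
$$20\,U(S,\mu_t)=3\Sigma(0)+\Sigma(\alpha_t)+\Sigma(\alpha'_t).$$
Protect all probes, the $h^1_\omega$ with $\omega_t=1$, and the $h^2_\omega$ with $\omega_t=-1$. This shows $20\,U^*(\mu_t)\ge9+\frac32+\frac12=11$.

**Sets missing one hub label.** Suppose $S$ contains no $h^2$; the other case is symmetric. Let $x$ and $y$ be the unprotected fractions of the families $h^1$ and $g$. At both positive levels, $h^1_\omega$ conflicts with $g_\omega$. At $\alpha'_t$ it also conflicts with $g'_\omega$. Hence
$$20\,U(S,\mu_t)\le3(3-x-y)+(x+y+1)+(2x+y)\le10,$$
and the regret is at least $1/20$.

**Sets containing both hub labels.** Let $O$ be the set of $\omega$ with neither twin in $S$, and write $|\cdot|$ for uniform measure on the cube. Let $E_t$ be the set of $\omega$ for which $g_\omega$ has no neighbour in $S$ at level $\alpha_t$. Define $E'_t$ likewise from $g'_\omega$ and $\alpha'_t$. No hub survives either positive level, and no $g$ survives $\alpha'_t$. Thus
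$$20\,U(S,\mu_t)\le10-3|O|+|E_t|+|E'_t|.\tag{12}$$

If $\omega$ lies in any $E_t$ or $E'_t$, then both $h^1_\omega$ and $h^2_{-\omega}$ are outside $S$. So $E\cap(-E')\subseteq O$ for any two of these sets $E,E'$. Taking $E=E'$ shows that each has measure at most $(1+|O|)/2$. By (12), regret below $1/50$ for $\mu_t$ then forces
$$|E_t|,\ |E'_t|>\tfrac1{10}+\tfrac52|O|.$$

Suppose this holds for both $t$ and $t'$, with $t<t'$. The sets $E_t$ and $-E'_{t'}$ depend on disjoint sets of bits, so
$$|O|\ge|E_t|\,|E'_{t'}|>\Big(\tfrac1{10}+\tfrac52|O|\Big)^2\ge|O|,$$
where the last step is the AM–GM inequality. This is a contradiction. By Lemma 1, no classifier has regret below $1/50$ for two of the $n$ losses. ∎
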